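# Exact Greedy Guarantees for Constrained Monotone Submodular Maximization with Fewer Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decreasing-threshold algorithms accelerate the greedy algorithm for maximizing a monotone submodular function $f:2^E\to\mathbb R^+$ on $n$ elements. They lose $\varepsilon$ in the approximation ratio and pay a factor $1/\varepsilon$ in queries. We show that greedy can be accelerated with no loss in two classical settings.

We first consider an arbitrary $p$-system constraint. We give a randomized algorithm whose expected approximation ratio is at least $\frac1{p+1}$, and which makes $O(n\log n)$ value and independence queries on every run. Given an upper bound $\kappa\in(0,1)$ on the curvature of $f$, it achieves $\frac1{p+\kappa}$ in expectation with $O(n\log\frac2{1-\kappa})$ queries. This number of queries is optimal up to a constant factor for fixed $p$ and $\kappa$.

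We then consider a cardinality constraint $|S|\le k$. We give a deterministic algorithm with approximation ratio at least $1-1/e$ that makes $O(nk^{4/5}\log n\log k)$ value queries, all on feasible sets. For comparison, greedy makes $\Theta(nk)$ queries.

## 1 Introduction

The greedy algorithm repeatedly adds a feasible element of largest marginal gain. For a monotone submodular objective, it achieves ratio $1-1/e$ under a cardinality constraint [18] and $\frac1{p+1}$ under a $p$-system constraint [9, 6]. The second class includes intersections of $p$ matroids and matchings in $p$-uniform hypergraphs. If the objective has curvature $\kappa$, the argument of Conforti and Cornuéjols [7] improves the second ratio to $\frac1{p+\kappa}$. The drawback of greedy is its $\Theta(nr)$ queries, where $r$ is the size of the largest feasible set.

Badanidiyuru and Vondrák [3] replaced the search for the best element by a threshold that decreases by a factor $1-\varepsilon$ after each pass. This takes $O(\frac n\varepsilon\log\frac n\varepsilon)$ queries. Li and Shroff [14] reduced the cost for a cardinality constraint to $O(n\max\{\varepsilon^{-1},\log\log k\})$, improved the threshold algorithm for $p$-systems with knapsacks, and proved an $\Omega(n/\log n)$ lower bound. The cost for a cardinality constraint is now $O(n/\varepsilon)$ [13]; see also [12].

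All these algorithms fall short of the greedy ratio by $\varepsilon$. As Li and Shroff point out, lazy greedy [15] keeps the ratio but has no better worst-case bound than greedy. This suggests a question: *does the exact greedy guarantee require the query cost of greedy?*

For a cardinality constraint and randomized algorithms, the answer is known to be no. Stochastic greedy [5, 16] with $\varepsilon=\Theta(1/k)$ achieves $1-1/e$ in expectation with $O(n\log k)$ queries [11]. This relies on the gap between $1-(1-1/k)^k$ and $1-1/e$. The analysis of greedy for $p$-systems leaves no such gap. In Section 3 we show that nearly linearly many queries nevertheless suffice for every $p$-system.

For deterministic algorithms, Jiang et al. [11] proved that ratio $1-1/e$ requires $\Omega(n\sqrt k)$ queries when $k=\lfloor n^{2/3}\rfloor$. Setting $\varepsilon=\Theta(1/k)$ in a threshold algorithm gives only $O(nk)$, and we know of no published improvement valid for all $n$ and $k$. In Section 4 we save a polynomial factor in $k$.

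### 1.1 Main Results

Throughout, $f$ is monotone and submodular with $f(\emptyset)=0$, and $OPT$ is its maximum over feasible sets. Our first result concerns the Randomly Shifted Threshold (RST) algorithm.

**Theorem 1.** *There is a randomized algorithm that is given oracles for $f$ and for a $p$-system $(E,\mathcal I)$, together with an upper bound $\kappa\in(0,1]$ on the curvature of $f$, and returns $S\in\mathcal I$ with*
$$\mathbb E[f(S)]\ge \frac{OPT}{p+\kappa}.$$
*On every run it makes $O\big(n\min\{\log n,\ \log\frac2{1-\kappa}\}\big)$ value and independence queries.*

The choice $\kappa=1$ is always valid and gives ratio $\frac1{p+1}$ with $O(n\log n)$ queries. The algorithm does not need to know $p$, and the hidden constant is absolute.

Our second result concerns the Crossed Scan (CS) algorithm.

**Theorem 2.** *There is a deterministic algorithm that, for every $2\le k\le n$, returns a set $S$ with $|S|\le k$ and*
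$$f(S)\ge(1-1/e)\max_{|T|\le k}f(T).$$
*It makes $O(nk^{4/5}\log n\log k)$ value queries, each on a set of size at most $k$.*

Two gaps remain. For $\kappa=1$ and fixed $p$, Theorem 1 is a factor $\log n$ above the lower bound in Section 3.2. Theorem 2 does not match the lower bound of [11], and we do not determine the optimal exponent of $k$.

### 1.2 Techniques and Intuitions

**Randomly shifted thresholds.** A threshold algorithm loses value when an optimal element $o$ becomes infeasible while its marginal gain $g$ exceeds the current threshold $c$. The usual remedy is to test elements so often that $g\le(1+\varepsilon)c$.

We instead test each element only once for every factor $e$ by which the threshold falls, but at its own random phase. The probability of missing $o$ is then at most $c/g$. If $o$ is caught, its remaining marginal gain is zero. So its expected remaining gain is at most $c$, which is the inequality the greedy analysis needs.

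**The scanning game.** For deterministic algorithms, divide $E$ into $M$ parts and scan them cyclically, selecting at most one element per visit. We would like $\Omega(M)$ selections per pass. Each selected element reduces the marginal value of the optimal solution by at most its own gain. An adversary, however, decides which optimal elements suffer this reduction. It can always choose those in the parts about to be scanned, so that every part looks worse than average when we reach it.

**Crossed scans.** We defeat this adversary by using each selected element twice. It joins a main solution, which scans the parts in increasing order. It also joins one of $M$ side solutions, each of which moves slowly through the parts in decreasing order. A reduction in later parts is felt by the main solution, and a reduction in earlier parts is felt by the side solution. Up to small errors, the total no longer depends on the adversary's choice. Hence some solution makes progress, unless the optimum is unevenly spread over the parts. In that case we improve the partition by multiplicative weights.

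### 1.3 Additional Related Work

No algorithm with polynomially many queries beats $1-1/e$ by a constant under a cardinality constraint [17]. The same holds for $1-e^{-1/p}$ on $p$-extendible systems, a subclass of $p$-systems [8]. Better ratios than those of Theorem 1 are known for special systems. For one matroid, $1-\kappa/e-\varepsilon$ is achievable [21], and $1-1/e-\varepsilon$ is achievable with nearly linearly many queries [22].

Several of our ingredients have precedents.

- That an unselected element does not affect a greedy run is central to the analysis of Barbosa et al. [4].
- Balancing missed optimal elements against caught ones is the idea behind Sample Greedy [8].
- Randomly shifted geometric weight classes, with one shift common to all elements, appear in [19].
- Private random test times are used to save queries in the secretary algorithm of [1].
- Thresholds based on the residual value of a guessed optimum appear in [10].
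- Cancelling an ordering error by reversing the order is familiar from operator splitting [20].
- Our reweighting is the standard multiplicative weights method [2].

## 2 Preliminaries

**Notation.** Let $n=|E|\ge2$ and $[M]=\{1,\dots,M\}$. Write $S+a=S\cup\{a\}$ and $f(T\mid S)=f(S\cup T)-f(S)$, omitting braces around singletons. We fix an optimal solution $O$.

**Submodular function.** The function $f$ is monotone and submodular if $f(a\mid S)\ge f(a\mid T)\ge0$ for all $S\subseteq T$ and $a\in E$. Consequently $f(T\mid S)\le\sum_{a\in T}f(a\mid S)$.

**Curvature.** The curvature of $f$ is at most $\kappa$ if $f(a\mid S)\ge(1-\kappa)f(a)$ whenever $a\notin S$.

**$p$-system.** Let $\mathcal I\subseteq2^E$ be nonempty and closed under taking subsets. Its members are called independent. For $p\ge1$, it is a $p$-system if, for every $X\subseteq E$, the sizes of any two maximal independent subsets of $X$ differ by a factor of at most $p$.

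## 3 Faster Algorithm for $p$-System Constraint

### 3.1 Main Algorithm and Analysis

Each element receives a geometric sequence of thresholds with its own random shift. A *test* is a pair consisting of an element and one of its thresholds.

**Algorithm 1: Randomly Shifted Threshold (RST)**

1. Discard every $a$ with $f(a)=0$ or $\{a\}\notin\mathcal I$. If nothing remains, return $\emptyset$.
2. Set $\delta\leftarrow\max\{1-\kappa,\ 1/(22n^2)\}$, $J\leftarrow1+\lceil\kappa^{-1}\ln(1/\delta)\rceil$ and $S\leftarrow\emptyset$.
3. For each remaining $a$, draw $u_a$ independently and uniformly from $(0,1)$. Create the tests $\big(a,\ f(a)e^{-\kappa(u_a+j)}\big)$ for $j=0,\dots,J-1$.
4. Process all tests $(a,\theta)$ in decreasing order of $\theta$. If $a\notin S$, $S+a\in\mathcal I$ and $f(a\mid S)\ge\theta$, add $a$ to $S$.
5. Return $S$.

#### 3.1.1 Performance Analysis of RST

Step 1 does not change $OPT$, so we assume that $O$ contains no discarded element and that some element remains. Let $f_{\max}$ be the largest remaining singleton value, and let $S$ denote the output.

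An element $a$ is *blocked* once adding it to the current solution would violate independence. Define $\theta(a)$ as follows:

- If $a$ is selected, $\theta(a)$ is the threshold of the test that selects it.
- If $a$ becomes blocked, $\theta(a)$ is the threshold of the test whose selection first blocks it.
- Otherwise $\theta(a)=0$.

The first lemma is the usual counting argument for $p$-systems.

**Lemma 3.** *On every run, $\sum_{o\in O}\theta(o)\le p\sum_{a\in S}\theta(a)$.*

**Proof:** For $\tau>0$, let $S_\tau=\{a\in S:\theta(a)\ge\tau\}$ and $O_\tau=\{o\in O:\theta(o)\ge\tau\}$. Each $o\in O_\tau$ either lies in $S_\tau$ or satisfies $S_\tau+o\notin\mathcal I$. Thus $S_\tau$ is a maximal independent subset of $S_\tau\cup O_\tau$. Since $O_\tau$ is independent, $|O_\tau|\le p|S_\tau|$. Integrate over $\tau>0$. $\square$

The next lemma shows that the chance of catching an element pays for the chance of missing it. Put $\eta=0$ if $\delta=1-\kappa$, and $\eta=\delta f_{\max}$ otherwise.

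**Lemma 4.** *For every $o\in O$,*
$$\mathbb E\big[(f(o\mid S)-\theta(o))\,\mathbb 1_{o\notin S}\big]\le\kappa\,\mathbb E\big[\theta(o)\,\mathbb 1_{o\in S}\big]+\eta .$$

**Proof:** Condition on all shifts except $u_o$, and consider the run in which the tests of $o$ are omitted. Let $S'$ be its output and let $g=f(o\mid S')$. Let $c$ be the threshold at which this run blocks $o$, with $c=0$ if it never does. Both $g$ and $c$ are fixed by the conditioning. Put
$$b=f(o)e^{-\kappa J},\qquad c'=\max\{c,b\},\qquad \pi=\Pr[o\notin S].$$

The actual run agrees with this run until it selects $o$. If it never selects $o$, then $S=S'$ and $\theta(o)=c$. If it selects $o$, then $o$ is not yet blocked, so $\theta(o)\ge c$. All thresholds of $o$ exceed $b$, so in fact $\theta(o)\ge c'$. It therefore suffices to prove
$$(g-c)\pi\le\kappa c'(1-\pi)+\eta. \tag{1}$$

Suppose $o$ has a threshold $\theta\in(c,g)$ and has not been selected before that test. The current solution is then a subset of $S'$ that does not block $o$. The marginal gain of $o$ is at least $g>\theta$, so $o$ is selected.

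We first claim that
$$(g-c')\pi\le\kappa c'(1-\pi). \tag{2}$$
This is clear if $g\le c'$. Otherwise let $y=g/c'>1$. The logarithms of the thresholds of $o$ form a uniformly shifted grid of spacing $\kappa$ across $(\ln b,\ln f(o))$. This interval contains $(\ln c',\ln g)$, so
$$\pi\le\max\{0,\ 1-\kappa^{-1}\ln y\}\le y^{-1/\kappa}.$$
Since $1/\kappa\ge1$, Bernoulli's inequality gives
$$\kappa(1-\pi)\ge\kappa\pi\,(y^{1/\kappa}-1)\ge\pi(y-1).$$
Multiplying by $c'$ proves (2).

It remains to show that $(c'-c)\pi\le\eta$. We may assume $c<b$. If $\delta=1-\kappa$, then $g\ge(1-\kappa)f(o)\ge be^{\kappa}$. The last threshold of $o$ lies in $(b,be^\kappa)\subseteq(c,g)$, so $\pi=0$. Otherwise $(c'-c)\pi\le b\le\delta f_{\max}=\eta$. Together with (2), this proves (1). $\square$

**Corollary 5.** *Algorithm 1 satisfies $(p+\kappa)\,\mathbb E[f(S)]\ge OPT$.*

**Proof:** Each selected element has $\theta(a)\le f(a)$. By curvature and submodularity,
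$$f(O)+(1-\kappa)\sum_{a\in S\setminus O}\theta(a)\le f(O\cup S)\le f(S)+\sum_{o\in O\setminus S}f(o\mid S).$$
Take expectations, and apply Lemma 4 and then Lemma 3:
$$\begin{aligned}
f(O)&\le\mathbb E\Big[f(S)-(1-\kappa)\sum_{a\in S\setminus O}\theta(a)+\sum_{o\in O\setminus S}\theta(o)+\kappa\sum_{o\in O\cap S}\theta(o)\Big]+n\eta\\
&=\mathbb E\Big[f(S)-(1-\kappa)\sum_{a\in S}\theta(a)+\sum_{o\in O}\theta(o)\Big]+n\eta\\
&\le\mathbb E\Big[f(S)+(p-1+\kappa)\sum_{a\in S}\theta(a)\Big]+n\eta .
\end{aligned}$$
Let $G=f(S)-\sum_{a\in S}\theta(a)$. Every selected element contributes a nonnegative amount to $G$, and
$$f(O)\le(p+\kappa)\,\mathbb E[f(S)]-(p-1+\kappa)\,\mathbb E[G]+n\eta. \tag{3}$$

If $\eta=0$, we are done. Otherwise $\kappa>1/2$ and $n\eta=f_{\max}/(22n)$. The first test $(a,\theta)$ always selects its element, and $\theta\ge f_{\max}/e$. Hence
$$G\ge f(a)-\theta=\theta\,(e^{\kappa u_a}-1)\ge\frac{\kappa f_{\max}}e\min_{a'}u_{a'}.$$
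The expected minimum is at least $1/(n+1)$. Therefore
$$(p-1+\kappa)\,\mathbb E[G]\ge\frac{f_{\max}}{4e(n+1)}\ge\frac{f_{\max}}{22n}=n\eta,$$
and (3) gives the claim. $\square$

#### 3.1.2 Time Complexity Analysis of RST

Step 1 uses $2n$ queries, and each of the at most $nJ$ tests uses at most two. If $\kappa\le1/2$, then $J\le3$. If $\kappa>1/2$, then $J\le2+2\ln(1/\delta)$. In both cases
$$J=O\Big(\min\Big\{\log n,\ \log\frac2{1-\kappa}\Big\}\Big).$$
The remaining work consists of creating and sorting the tests. Together with Corollary 5, this proves Theorem 1.

### 3.2 Lower Bound on Query Complexity

The following elementary bound shows that Theorem 1 is query-optimal for fixed $p$ and $\kappa<1$.

**Observation 6.** *An algorithm that always returns an independent set and has expected ratio $\frac1{p+\kappa}$ needs at least $\frac n{p+\kappa}-1$ queries in the worst case.*

**Proof:** Let $f(S)=|S|$ and $\mathcal I=\{\emptyset,\{a^*\}\}$, where $a^*$ is uniform in $E$. This is a $1$-system, and $f$ has curvature zero. Among nonempty sets, only $\{a^*\}$ receives a positive independence answer. With $Q$ queries, the probability of returning $\{a^*\}$ is thus at most $(Q+1)/n$. $\square$

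## 4 Faster Deterministic Algorithm for Cardinality Constraint

For $k<32$ we run greedy, so assume $k\ge32$. By monotonicity we may take $|O|=k$. Put
$$M=\lfloor k^{1/5}\rfloor,\qquad L=M^4,\qquad q=1-\frac1k,\qquad \rho=\frac1e-\frac1{12k}.$$
We first assume that a target $V>0$ is given. The goal is to reach value $(1-\rho)V$ whenever $V\le OPT$. Section 4.2 removes this assumption.

### 4.1 Main Algorithm and Analysis

It is convenient to regard solutions as lists in which repetitions are allowed. In this section, $|S|$ is the length of the list $S$, the notation $S+a$ means appending $a$, and $f(S)$ is the value of the underlying set. The algorithm maintains a base list $B$ and a tolerance $\lambda>0$.

**Definition 7.** The *residual* of $S$ is $R(S)=V-f(S)$. The *excess* of $a$ at $S$ is
$$x(a\mid S)=f(a\mid S)-R(S)/k+\lambda .$$
For a list $S$ extending $B$, let $x(S)$ be the sum of the excesses of the elements appended after $B$, each measured when it was appended. The *credit* of $S$ is $x(S)+\lambda(|S|-|B|)$.

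The main subroutine is called a *window*. It receives a partition $E_1,\dots,E_M$ of $E$ and builds a main list $X$ and side lists $Y_1,\dots,Y_M$. To *visit* a part with a given score function means to find an element of maximum score in that part. The element is *picked* if its score is positive. Nothing is picked from an empty part.

**Algorithm 2: Window$(B,\lambda,E_1,\dots,E_M)$**

1. Set $X,Y_1,\dots,Y_M\leftarrow B$.
2. *Main phase.* For $t=0,\dots,450M^2-1$, repeat the following *round* $M$ times. For $m=1,\dots,M$:
   - Let $\ell\in[M]$ satisfy $\ell\equiv m+t\pmod M$.
   - Visit $E_m$ with score $x(a\mid X)+\frac1Mx(a\mid Y_\ell)$.
   - Append the picked element, if any, to both $X$ and $Y_\ell$.
3. *Closing phase.* For each $\ell\in[M]$ and each $m=\ell,\ell-1,\dots,1$, repeat $M$ times:
   - Visit $E_m$ with score $\frac1Mx(a\mid Y_\ell)$.
   - Append the picked element, if any, to $Y_\ell$ only.
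4. If after any pick in either phase some list has credit at least $\lambda L$, stop immediately and return that list. The window *succeeds*.
5. Otherwise the window *fails*. Let $s_m$ be the total score of all picks from $E_m$, and let $N_m$ be the number of main-phase picks from $E_m$. Return the *loads* $b_m=(s_m+\lambda N_m)/(2\lambda L)$.

The outer algorithm keeps a weight $w(a)$ for each element. With $W=\sum_aw(a)$, an element is *light* if $w(a)\le W/M$.

**Algorithm 3: Crossed Scan (CS) with target $V$**

Initialize $B\leftarrow\emptyset$, $\lambda\leftarrow V/(24k^2)$ and $w\equiv1$. Whenever $f(B)\ge(1-\rho)V$, return $B$ immediately. Repeat the following steps.

1. Make a pass over $E$, appending $a$ to $B$ whenever $|B|<k$ and $f(a\mid B)\ge R(B)/k$. Repeat until a pass increases $f(B)$ by at most $M^2V/k$.
2. If $k-|B|<3L$, extend $B$ to length $k$ by the standard greedy rule and return it.
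3. Partition $E$ into $M$ parts so that the light elements of each part weigh at most $2W/M$. Run Algorithm 2.
4. If it succeeds with list $S$, set $B\leftarrow S$ and $\lambda\leftarrow(1+\frac L{6k})\lambda$.
5. If it fails, multiply $w(a)$ by $1+b_m$ for every $m$ and every light $a\in E_m$. If more than $M\ln n$ windows have failed, return $B$.

The partition in Step 3 is obtained by placing each light element in the currently lightest part, and then placing the other elements arbitrarily. Since $\lambda$ never decreases, we always have
$$V/k\le24\lambda k. \tag{4}$$

#### 4.1.1 Performance Analysis of CS

We begin with bounds that hold throughout a window.

**Observation 8.** *As long as a window has not succeeded, fewer than $2L$ main-phase picks have been made, and $\sum_m(s_m+\lambda N_m)<2\lambda L$. Every list built or queried in the window has length at most $k$.*

**Proof:** Let $N=\sum_mN_m=|X|-|B|$. By the definition of the scores,
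$$0\le\sum_ms_m=x(X)+\frac1M\sum_\ell x(Y_\ell). \tag{5}$$
Thus $\sum_ms_m+\lambda N$ is at most the credit of $X$ plus the average credit of the side lists. This is less than $2\lambda L$, so $N<2L$.

Each side list has at most $M^2\le L$ visits in the closing phase. Hence every list built or queried has length at most $|B|+3L\le k$. $\square$

We measure progress by the *reserve*
$$D(S)=\rho V-q^{\,k-|S|}R(S).$$
A list of length $k$ with nonnegative reserve has value at least $(1-\rho)V$. Direct substitution gives
$$D(S+a)=D(S)+q^{\,k-|S|-1}\big(f(a\mid S)-R(S)/k\big). \tag{6}$$

**Lemma 9.** *Until the greedy completion in Step 2, Algorithm 3 maintains $D(B)\ge2\lambda(k-|B|)$.*

**Proof:** We have $q^k\le e^{-1-1/(2k)}\le\frac1e-\frac1{6k}$. So initially $D(\emptyset)\ge V/(12k)=2\lambda k$. By (6), Step 1 does not decrease the reserve.

Suppose a window returns a list $S$ with $j$ new elements. Let $C_i$ be its credit after $i$ of them. Then $C_0=0$, $C_j\ge\lambda L$, and $C_i<\lambda L$ for $i<j$. The numbers $\gamma_i=q^{\,k-|B|-i}$, for $1\le i\le j$, are increasing and lie in $[1/e,1]$. Summation by parts gives
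$$\sum_{i=1}^j\gamma_i(C_i-C_{i-1})=\gamma_1C_j+\sum_{i=2}^j(\gamma_i-\gamma_{i-1})(C_j-C_{i-1})\ge\frac{\lambda L}e .$$
By (6),
$$D(S)-D(B)=\sum_{i=1}^j\gamma_i(C_i-C_{i-1}-2\lambda)\ge\frac{\lambda L}e-2\lambda j .$$
Therefore
$$D(S)\ge2\lambda(k-|S|)+\frac{\lambda L}e\ge2\lambda\Big(1+\frac L{6k}\Big)(k-|S|).\qquad\square$$

Let $O_m=O\cap E_m$, $k_m=|O_m|$ and $\omega_m=k_m/k$. Subscripts such as $O_{\le m}$ and $\omega_{>m}$ denote the corresponding unions and sums. By Observation 8, the average load of a part is at most $1/M$. The main lemma says that the optimal elements see a much larger average.

**Lemma 10.** *If $V\le OPT$ and a window fails, then $\sum_m\omega_mb_m\ge6/M$.*

**Proof:** Define
$$H_m(S)=f(O_m\mid S\cup O_{<m})-\omega_mR(S).$$
For every $S$, telescoping and submodularity give
$$\sum_mH_m(S)=f(S\cup O)-V\ge0,\qquad\sum_{o\in O_m}x(o\mid S)\ge H_m(S)+\lambda k_m. \tag{7}$$

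At a visit to $E_m$, the score of each $o\in O_m$ is at most the score of the pick, or at most zero if there is no pick. Sum this over $o\in O_m$ and over all visits. There are $450M^3$ rounds, so (7) yields
$$\sum_mk_ms_m\ \ge\ 450\lambda kM^3+\sum_{\text{main-phase visits}}H_m(X)+\frac1M\sum_{\text{all visits}}H_m(Y). \tag{8}$$
In each term, $m$ is the visited part, and $X$ and $Y$ are the main list and the relevant side list just before the visit. We bound the last two sums from below.

*Step 1: Rounds of the main list.* The sum $\sum_{j>m}H_j(S)$ equals $f(S\cup O)-f(S\cup O_{\le m})-\omega_{>m}R(S)$. Appending a pick $a\in E_m$ to $X$ therefore decreases $\sum_{j>m}H_j(X)$ by at most
$$\alpha(a)=f(a\mid X\cup O_{\le m})-\omega_{>m}f(a\mid X).$$
Here and below, $a$ refers to a particular pick, with its own lists $X$ and $Y$.

The parts $j>m$ are exactly those still to be visited in the round. Apply the first inequality of (7) to the main list at the start of each round. This gives
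$$\sum_{\text{main-phase visits}}H_m(X)\ge-\sum_{\text{main-phase picks}}\alpha(a). \tag{9}$$

*Step 2: Sweeps of a side list.* The list $Y_\ell$ visits the parts in decreasing cyclic order, staying at each part for $M$ consecutive visits of its own. Divide its visits into *sweeps*, each ending with a stay at part $1$. The first sweep covers parts $\ell,\dots,1$. Since $450M^2$ is a multiple of $M$, the closing phase ensures that every later sweep covers all of $M,\dots,1$.

The sum $\sum_{j\le i}H_j(S)$ equals $f(O_{\le i}\mid S)-\omega_{\le i}R(S)$. Appending $a$ to $Y$ decreases it by exactly
$$\omega_{>i}f(a\mid Y)-f(a\mid Y\cup O_{\le i}).$$
For a pick $a\in E_m$ and $i\in\{m-1,m\}$, this is at most
$$\beta(a)=\omega_{\ge m}f(a\mid Y)-f(a\mid Y\cup O_{\le m}).$$
After this pick, the sweep has $M$ visits to each part $j<m$ and fewer than $M$ visits to part $m$. With the factor $1/M$ in (8), the decrease caused by the pick is a convex combination of the cases $i=m-1$ and $i=m$. It is thus at most $\beta(a)$.

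The starting value of a complete sweep is $\sum_mH_m(Y)\ge0$. For a first sweep, we use the last pass in Step 1 of Algorithm 3. Each element was either appended in that pass or failed its test. Since $R(B)>0$ and the pass gained at most $M^2V/k$, every $a\in E$ satisfies
$$f(a\mid B)\le R(B)/k+M^2V/k^2 .$$
Hence $H_m(B)\le\omega_mM^2V/k$. By (7), the starting value of the first sweep is
$$\sum_{m\le\ell}H_m(B)\ge-\sum_{m>\ell}H_m(B)\ge-M^2V/k .$$
Summing over all sweeps of all side lists and using (4), we obtain
$$\frac1M\sum_{\text{all visits}}H_m(Y)\ge-24\lambda kM^3-\sum_{\text{all picks}}\beta(a). \tag{10}$$

*Step 3: Cancellation.* During the main phase, every element of a side list also belongs to $X$. Thus $f(a\mid X\cup O_{\le m})\le f(a\mid Y\cup O_{\le m})$ and $f(a\mid X)\le f(a\mid Y)$. For a main-phase pick, it follows that
$$\alpha(a)+\beta(a)\le\omega_{\ge m}f(a\mid Y)-\omega_{>m}f(a\mid X)\le\big[f(a\mid Y)-f(a\mid X)\big]+\omega_mf(a\mid X).$$
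For a closing-phase pick, $\beta(a)\le f(a\mid Y)$. Combining these bounds with (8)–(10) gives
$$\sum_mk_ms_m\ge426\lambda kM^3-A_1-A_2-A_3, \tag{11}$$
where
$$A_1=\sum_{\text{closing}}f(a\mid Y),\qquad A_2=\sum_{\text{main}}\big[f(a\mid Y)-f(a\mid X)\big],\qquad A_3=\sum_{\text{main}}\omega_mf(a\mid X).$$
The sums range over the picks of the indicated phase.

*Step 4: The error terms.* A closing-phase pick of score $s$ has $f(a\mid Y)\le V/k+Ms$. There are at most $M^3$ such picks. By (4) and Observation 8,
$$A_1\le24\lambda kM^3+2\lambda ML .$$

For $A_2$, we use the identity
$$f(a\mid Y)-f(a\mid X)=x(a\mid Y)-x(a\mid X)+\frac{f(X)-f(Y)}k .$$
At the end of the main phase, $\sum_\ell x(Y_\ell)\le\lambda ML$, and (5) gives $x(X)\ge-\lambda L$. So the excess terms sum to at most $2\lambda ML$. Moreover, throughout the main phase,
$$f(X)-f(Y)\le f(X)-f(B)\le x(X)+2L\cdot V/k\le49\lambda kL .$$
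There are fewer than $2L$ main-phase picks, so
$$A_2\le2\lambda ML+98\lambda L^2 .$$

Finally, a main-phase pick of score $s$ satisfies
$$\Big(1+\frac1M\Big)f(a\mid X)\le f(a\mid X)+\frac1Mf(a\mid Y)\le s+\Big(1+\frac1M\Big)\frac Vk .$$
Thus $f(a\mid X)\le s+24\lambda k$, and
$$A_3\le\sum_mk_m(s_m+24\lambda N_m).$$

Since $M^5\le k$, both $ML$ and $L^2$ are at most $kM^3$. Substituting the three bounds into (11) gives
$$24\sum_mk_m(s_m+\lambda N_m)\ge(426-24-4-98)\,\lambda kM^3=300\lambda kM^3 .$$
Dividing by $48\lambda kL$ yields $\sum_m\omega_mb_m\ge6.25/M$. $\square$

**Lemma 11.** *If $V\le OPT$, at most $M\ln n$ windows fail.*

**Proof:** Consider a failed window. By Observation 8, the loads are nonnegative and sum to at most $1$. The light weight of each part is at most $2W/M$, so $\ln W$ increases by at most $2/M$.

Fewer than $M$ elements are not light, and $\ln(1+b)\ge b\ln2$ for $b\in[0,1]$. By Lemma 10, the average of $\ln w(o)$ over $o\in O$ increases by at least
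$$\Big(\frac6M-\frac Mk\Big)\ln2\ge\frac3M .$$
This average starts at zero and never exceeds $\ln W$. After $F$ failures we therefore have $3F/M\le\ln n+2F/M$. $\square$

**Corollary 12.** *If $V\le OPT$, Algorithm 3 returns a feasible solution of value at least $(1-\rho)V$.*

**Proof:** By Lemma 11, it does not return in Step 5. Unless it reaches the target earlier, it enters the greedy completion with $D(B)\ge0$, by Lemma 9. Each greedy step gains at least $f(O\mid B)/k\ge R(B)/k$. By (6), the reserve stays nonnegative up to length $k$. $\square$

#### 4.1.2 Time Complexity Analysis of CS

**Observation 13.** *For every $V>0$, Algorithm 3 terminates after $O(nk^{4/5}\log n)$ queries.*

**Proof:** At the start of a window, $R(B)>0$ and $|B|<k$. Lemma 9, which holds for every $V$, then gives $\lambda\le V/2$. The tolerance starts at $V/(24k^2)$, and each success multiplies it by $1+L/(6k)$. So there are $O((k/L)\log k)=O(M\log k)$ successes. Step 5 allows $O(M\log n)$ failures.

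A window visits each part $O(M^3)$ times and makes $O(nM^3)$ queries. All windows together therefore make $O(nM^4\log n)$ queries.

The value $f(B)$ never decreases, and the algorithm stops once it reaches $(1-\rho)V$. So at most $k/M^2+1$ passes in Step 1 gain more than $M^2V/k$. Each iteration has at most one other pass. Finally, the greedy completion makes $O(nL)$ queries. $\square$

### 4.2 Guessing the Optimal Value

Let $f_{\max}=\max_af(a)$, which we may assume is positive. Then $f_{\max}\le OPT\le kf_{\max}$. Put
$$V_i=\Big(1+\frac1{12k}\Big)^if_{\max},$$
and let $I=O(k\log k)$ be the first index with $V_I>kf_{\max}$. Call an index $i<I$ *accepted* if Algorithm 3 with target $V_i$ returns value at least $(1-\rho)V_i$. Treat $I$ as not accepted.

By Corollary 12, every index with $V_i\le OPT$ is accepted. In particular, $0$ is accepted. Run a binary search that maintains an accepted lower index and an upper index that is not accepted. This does not require acceptance to be monotone in $i$.

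After $O(\log k)$ runs, we have an accepted index $i$ such that $i+1$ is not accepted. Then $V_{i+1}>OPT$, and the solution found for $V_i$ has value at least
$$\frac{1-\frac1e+\frac1{12k}}{1+\frac1{12k}}\;OPT\ \ge\ \Big(1-\frac1e\Big)OPT .$$
Observation 13 bounds the total number of queries by $O(nk^{4/5}\log n\log k)$. All queried sets have size at most $k$, by Observation 8 and the length checks in Algorithm 3. This proves Theorem 2.
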